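\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\var}{\mathsf{Var}}
\DeclareMathOperator{\fat}{fat}

\title{Efficient causal mediation analysis without an independent copy of the intermediate confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
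Many mediation effects, including those designed for studies with intermediate confounding, are contrasts of two statistical functionals. Liu, Williams, Rudolph and D\'iaz (2024) showed that one-step estimators of both are asymptotically normal. Their theorem needs a product-rate condition on the sequential regressions and Riesz representers. For the second functional it also needs an exact, conditionally independent copy of each unit's intermediate confounder. That copy is not observed, and we show that the permutation used in its place can destroy $\sqrt n$-consistency with five covariates. We construct estimators that use only the observed data and attain the observed-data efficiency bound. The copy is replaced by mediators borrowed from other units, whose distribution has to be correct only up to a constant factor, and the estimated representers are corrected by sequential balancing. If the regressions lie in given convex classes that are Donsker or have fat-shattering dimension $o(t^{-2})$, no convergence rate is needed for any representer, propensity score or conditional density. With trivial classes we recover a product-rate theorem. Lower bounds show that the copy cannot be removed without some assumption in its place, and that the exponent two is sharp at every stage.
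\end{abstract}

\section{Introduction}

\subsection{Prior literature}

Mediation analysis asks how much of the effect of an exposure $A$ on an outcome $Y$ passes through mediators $M$. Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) are generally not identified when a variable $Z$ affected by the exposure confounds the relation between $M$ and $Y$. Randomized interventional effects (VanderWeele et al., 2014) and recanting twin effects (D\'iaz, 2024; Vo et al., 2024) remain identified. Their formulas integrate the outcome regression against the product of a distribution of $Z$ and a distribution of $M$, both conditional on covariates $W$. The observed pairs $(Z,M)$ are not drawn from this product, which makes estimation hard when both variables are continuous or multivariate. D\'iaz et al.\ (2021), Benkeser and Ran (2021) and Rudolph et al.\ (2024) developed estimators based on the efficient influence function, under rate conditions that involve conditional densities or their ratios.

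Liu et al.\ (2024), henceforth LWRD, reduced six families of mediation effects to two functionals, $\psi^N$ and $\psi^R$. Their main result (Theorem 2 there) gives asymptotic normality of cross-fitted one-step estimators when the Riesz representers are bounded and a sum of products of nuisance errors is $o_\P(n^{-1/2})$. For $\psi^R$ it assumes that each unit comes with a variable $Z^\pi$ that, given $(A,W)$, has exactly the distribution of $Z$ and is independent of $M$. The limiting variance refers to these augmented data. In applications LWRD obtain $Z^\pi$ by permuting $Z$ among units with similar covariates, a step that their theorem does not cover. Product rates also underlie the theory for general nested regressions (Chernozhukov et al., 2022) and the recent quadruply robust estimator of natural effects (Qi and Zhang, 2026).

A second line of work chooses weights that balance a class of functions. For a linear functional of one regression, Hirshberg and Wager (2021) proved efficiency over convex Donsker classes with no rate for the representer. Gu et al.\ (2026) obtained optimal rates for misspecified black-box classes, again with one regression. Balancing weights for mediation were proposed by Chan et al.\ (2016), Liu and Ghassami (2024), Kawato (2025) and Odaka and Sakamaki (2026). Recursive balancing is studied by Viviano and Bradic (2021) for high-dimensional linear models and by Rutgers and Singh (2026) from an algebraic viewpoint. In off-policy evaluation, the efficiency result of Uehara et al.\ (2021) for general classes models the representer and assumes completeness, a closure of the classes under conditional expectation. To our knowledge, none of this work treats the product of conditional distributions in $\psi^R$.

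\subsection{Our contribution}

Theorem~\ref{theo:main} strengthens the main theorem of LWRD in three ways. First, it does not use $Z^\pi$. We pair each unit's own $Z$ with mediators borrowed from other units. These may have the wrong conditional distribution, as long as it is within a constant factor of the right one. Second, the limiting variance is the efficiency bound for the data that are actually observed. Third, the representers need not be estimated at any rate. It is enough that each sequential regression belongs to a given convex class that is not too large. When this holds only approximately, the representer errors multiply only the part of the regression error that lies outside the class. The same results hold for $\psi^N$, where no borrowing is needed.

The main difficulty is that each set of weights must balance against the previous one, which is estimated at no rate and is attached to different units. Lemma~\ref{lm:transfer} resolves this. It transfers an arbitrary weight vector from one sample to the next while controlling both its supremum norm and its quadratic norm. We therefore need no completeness assumption.

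In \S\ref{sec:ident} we write both functionals as sequential regressions of available variables, and in \S\ref{sec:theory} we derive their efficiency bounds. The estimators, the main theorem and a matching lower bound are in \S\ref{sec:est}. Extensions are in \S\ref{sec:ext}. In \S\ref{sec:ex} we show by example that the permutation can fail and that $Z^\pi$ cannot be dropped for free. We discuss limitations in \S\ref{sec:disc}. All proofs are in the appendix.

\section{General identification formulas with borrowed mediators}\label{sec:ident}

We observe $n$ independent copies of $X=(W,A,Z,M,Y)\sim\P$, where $A\in\{0,1\}$, $Y$ is real, and $W,Z,M$ take values in standard Borel spaces. Fix versions of all conditional distributions. Let $\theta(a,z,m,w)=\E(Y\mid a,z,m,w)$ and $\Q(\dd m\mid w)=\int\P(\dd m\mid a_3,z,w)\P(\dd z\mid a_4,w)$. The functionals of LWRD are
\begin{align*}
\psi^N(a_1,a_2,a_3)&=\E\iint\theta(a_1,z,m,W)\,\P(\dd m\mid a_2,z,W)\,\P(\dd z\mid a_3,W),\\
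\psi^R(a_1,a_2,a_3,a_4)&=\E\iint\theta(a_1,z,m,W)\,\P(\dd z\mid a_2,W)\,\Q(\dd m\mid W).
\end{align*}
By their Proposition 1, the natural, decision theoretic, organic, randomized interventional, recanting twin and separable effects are identified by differences of these. We write $\psi$ for either functional.

A \emph{donor} $U$ is an independent copy of $X$ together with an independent uniform variable. For a fixed measurable map $\Gamma$ chosen by the analyst, the \emph{borrowed mediator} is $\tilde M=\Gamma(W,U)$. Let $\tilde\Q(\cdot\mid w)$ be the distribution of $\Gamma(w,U)$. The default choice is the donor's own mediator, so that $\tilde\Q$ is the marginal distribution of $M$. Pairing variables across units is a familiar way to learn density ratios (e.g., Arbour et al., 2021).

Table~\ref{tab:chain} describes each functional by $K$ stages, with $K=3$ for $\psi^N$ and $K=4$ for $\psi^R$. Stage $k$ has a treatment arm with indicator $D_k$, an input $V_k$ and an output $V_k^+$. Put $D_0=1$ and $V_0^+=W$.

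\begin{table}[h]
\centering
\begin{tabular}{ccccccc}
\toprule
&\multicolumn{3}{c}{$\psi^N$}&\multicolumn{3}{c}{$\psi^R$}\\
\cmidrule(r){2-4}\cmidrule(l){5-7}
$k$&arm&$V_k$&$V_k^+$&arm&$V_k$&$V_k^+$\\
\midrule
1&$a_3$&$W$&$(Z,W)$&$a_4$&$W$&$(Z,W)$\\
2&$a_2$&$(Z,W)$&$(Z,M,W)$&$a_3$&$(Z,W)$&$(M,W)$\\
3&$a_1$&$(Z,M,W)$&$Y$&$a_2$&$(\tilde M,W)$&$(Z,\tilde M,W)$\\
4&&&&$a_1$&$(Z,M,W)$&$Y$\\
\bottomrule
\end{tabular}
\caption{The stages of the two functionals.}\label{tab:chain}
\end{table}

Let $H_k$ consist of $A$ and the components of $V_k$ other than $\tilde M$. Then $(D_k,V_k)$ is a function of $(H_k,U)$. Since $U$ is independent of $X$,
\begin{equation}\label{eq:chain}
\E[f(V_k^+)\mid H_k,U]=\T_kf(V_k)\quad\text{on }\{D_k=1\},
\end{equation}
where $\T_k$ integrates out the new variable in $V_k^+$ under its distribution given $H_k$. For $\psi^R$, for instance, $\T_3f(m,w)=\int f(z,m,w)\P(\dd z\mid a_2,w)$, whatever $\tilde\Q$ is. The sequential regressions are $\theta_{K+1}(y)=y$ and $\theta_k=\T_k\theta_{k+1}$.

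The variables $V_k$ and $V_{k-1}^+$ take values in the same space. On it define the measures
\[
\mu_kf=\E[D_kf(V_k)],\qquad \nu_kf=\E[D_{k-1}f(V_{k-1}^+)],
\]
and the norm $\|f\|_k=(\mu_kf^2)^{1/2}$. The Riesz representers are $\alpha_0=1$ and the functions $\alpha_k\ge0$ such that, for all bounded $f$,
\begin{equation}\label{eq:riesz}
\E[D_k\alpha_k(V_k)f(V_k)]=\E[D_{k-1}\alpha_{k-1}(V_{k-1})f(V_{k-1}^+)].
\end{equation}

\begin{assumption}[Boundedness]\label{ass:bound}
The representers exist. For a known $L\ge1$, we have $\alpha_k\le L$ for all $k$, and $\E(Y^2\mid a,z,m,w)\le L^2$.
\end{assumption}

\begin{proposition}[Identification with an arbitrary donor]\label{prop:ident}
For every $\tilde\Q$ we have $\psi=\E[\theta_1(V_0^+)]$. Under \ref{ass:bound}, the $\alpha_k$ are the representers of LWRD evaluated in the arm of stage $k$, with one exception: for $\psi^R$,
\[
\alpha_3(m,w)=\frac{1}{\P(a_2\mid w)}\,\frac{\dd\Q(\cdot\mid w)}{\dd\tilde\Q(\cdot\mid w)}(m).
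\]
This also agrees with theirs if $\tilde\Q(\dd m\mid w)=\P(\dd m\mid a_2,w)$.
\end{proposition}

An error in the distribution of $Z^\pi$ changes the estimand. An error in the distribution of $\tilde M$ changes only one representer.

\section{Semi-parametric efficiency theory}\label{sec:theory}

Define
\[
\phi_k(X,U)=D_k\alpha_k(V_k)\{\theta_{k+1}(V_k^+)-\theta_k(V_k)\},\qquad\varphi_k(X)=\E[\phi_k\mid X].
\]
Thus $\varphi_k=\phi_k$ except at the third stage of $\psi^R$, where
\[
\varphi_3(X)=\frac{\one(A=a_2)}{\P(a_2\mid W)}\Big\{\int\theta(a_1,Z,m,W)\,\Q(\dd m\mid W)-\theta_1(W)\Big\}.
\]
In place of this term, the gradient of LWRD has $\varphi_3^\pi$, the product of their third representer and $\theta_4(Z^\pi,M,W)-\theta_3(M,W)$. Let $\sigma_\pi^2$ be the variance of their gradient when $Z^\pi$ is independent of $(Z,M,Y)$ given $(A,W)$.

\begin{theorem}[Efficiency bound for the observed data]\label{theo:eif}
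Assume \ref{ass:bound}. In the non-parametric model for $X$, the canonical gradient of $\psi$ is
\[
\varphi(X)=\theta_1(V_0^+)-\psi+\sum_{k=1}^K\varphi_k(X),
\]
and the efficiency bound is $\sigma^2=\var\varphi(X)$. For $\psi^R$, if the third representer of LWRD is bounded,
\begin{equation}\label{eq:compare}
\sigma_\pi^2-\sigma^2=\E\var(\varphi_3^\pi\mid A,Z^\pi,W)-2\E(\varphi_1\varphi_3).
\end{equation}
\end{theorem}

The gradient is known for natural and interventional effects (Tchetgen Tchetgen and Shpitser, 2012; D\'iaz et al., 2021), and we derive it for completeness. If $a_2\ne a_4$, as in $\psi^R(1,1,0,0)$ and $\psi^R(0,0,1,1)$, then $\varphi_1\varphi_3=0$. In that case $\sigma^2<\sigma_\pi^2$ unless $\varphi_3^\pi$ does not depend on $M$.

If $a_2=a_4$, the order can be reversed. Let $W$ be empty, let $Z,M$ be fair signs with $\E(M\mid Z)=Z/2$, let $A$ be an independent fair coin, and let $Y=Z+M$. Then $\varphi_1=D_1Z$, $\varphi_3=2D_1Z$ and $\varphi_3^\pi=2D_1Z^\pi$, so $\sigma^2=\sigma_\pi^2+2$. No regular estimator based on the observed data can then have the limit distribution in the theorem of LWRD.

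\section{Estimators and their sampling distribution}\label{sec:est}

For each stage the analyst chooses a class $\F_k$ of measurable functions of $V_k$. Each class is nonempty, convex, symmetric about zero and uniformly bounded by $L$. For measurability, we assume that every member is the pointwise limit of a sequence from a fixed countable subclass. The choice $\F_k=\{0\}$ is allowed. The statement $\theta_k\in\F_k$ is understood up to $(\mu_k+\nu_k)$-null sets.

\subsection{Cross-fitting and sequential balancing}

Fix $J\ge K+3$ and split the sample into $J$ folds of size $N=n/J$, discarding fewer than $J$ units if necessary. Number the folds modulo $J$. In \emph{rotation} $r$, fold $r+k$ serves stage $k=0,\dots,K$, fold $r+K+1$ supplies $N$ donors, and the other folds are the training sample. On the training sample, compute pilot estimates $\hat\theta_k$ and $\hat\alpha_k$ with values in $[-L,L]$ by any method. Put $\hat\theta_{K+1}(y)=y$. We usually suppress the index $r$.

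The \emph{records} of stage $k$ are the $N$ units of its fold or, if the stage involves $\tilde M$, all $N^2$ pairs of such a unit and a donor. Let $\PP_k$ denote the average over these records. A \emph{weight vector} $\gamma$ of stage $k$ assigns a real number to each record, equal to zero where $D_k=0$. Write $\|\gamma\|_n=(\PP_k\gamma^2)^{1/2}$. We identify $\alpha_k$ with the weight vector $D_k\alpha_k(V_k)$, and likewise $\hat\alpha_k$.

Start from $\hat\gamma_0=1$. For $k=1,\dots,K$ in turn, define the imbalance
\[
I_k(\gamma)=\sup_{f\in\F_k}\big|\PP_{k-1}[\hat\gamma_{k-1}f(V_{k-1}^+)]-\PP_k[\gamma f(V_k)]\big|
\]
and solve the convex program
\begin{equation}\label{eq:program}
\hat\gamma_k\in\mathop{\arg\min}_{\|\gamma\|_\infty\le B_k}\Big\{\|\gamma-\hat\alpha_k\|_n+\big(\sqrt n\,I_k(\gamma)-\tau_n\big)_+\Big\},
\end{equation}
where $B_k=(50L)^k$ and $\tau_n=1/\log\log n$. Among the minimizers take the one closest to $\hat\alpha_k$. The estimator is $\hat\psi=J^{-1}\sum_r\hat\psi_r$, where
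\begin{equation}\label{eq:est}
\hat\psi_r=\PP_0\hat\theta_1(V_0^+)+\sum_{k=1}^K\PP_k\big[\hat\gamma_k\{\hat\theta_{k+1}(V_k^+)-\hat\theta_k(V_k)\}\big].
\end{equation}
Program \eqref{eq:program} is a sequential variant of that of Hirshberg and Wager (2021), centered at a pilot. If $\F_k=\{0\}$, it returns $\hat\gamma_k=\hat\alpha_k$. If $\F_k$ is a ball in a reproducing kernel Hilbert space, it is a finite second-order cone program.

\subsection{Consistency and asymptotic sampling distribution}

The fat-shattering dimension $\fat(\F,t)$ is the supremum of the integers $q$ for which there are points $v_1,\dots,v_q$ and numbers $c_1,\dots,c_q$ with the following property: for every $b\in\{\pm1\}^q$, some $f\in\F$ satisfies $b_l\{f(v_l)-c_l\}\ge t$ for all $l$. Order statements about it refer to $t\to0$.

\begin{definition}[Small class]
The class $\F_k$ is \emph{small} if $\fat(\F_k,t)=o(t^{-2})$, or if both $\{D_kf(V_k):f\in\F_k\}$ and $\{D_{k-1}f(V_{k-1}^+):f\in\F_k\}$ are Donsker under the distribution of $(X,U)$.
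\end{definition}

Examples are H\"older balls on $[0,1]^d$ with smoothness above $d/2$, and balls in separable reproducing kernel Hilbert spaces with a bounded kernel, in any dimension.

\begin{assumption}[Overlap between stages]\label{ass:overlap}
For all $k$, $f\in\F_k$ and $t>0$, we have $\nu_k(|f|>t)\le L\,\mu_k(|f|>t)$.
\end{assumption}

This assumption is vacuous if $\F_k=\{0\}$, and it holds for every class if $\nu_k\le L\mu_k$. Proposition~\ref{prop:practical} gives a simple sufficient condition.

\begin{assumption}[Consistency without a rate]\label{ass:cons}
For all $k$ and in every rotation, $\|\hat\alpha_k-\alpha_k\|_k=o_\P(1)$. Moreover, there are $f_k\in\F_k$, depending only on $\P$ and the training sample, such that $\theta_k^*=\hat\theta_k+f_k$ satisfies $\|\theta_k^*-\theta_k\|_k=o_\P(1)$.
\end{assumption}

The estimator does not use the $f_k$, so the analysis may choose them as favorably as possible. Put $\theta^*_{K+1}(y)=y$, and let
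\[
e_k=\T_k\theta_{k+1}^*-\theta_k^*
\]
be the regression error that remains at stage $k$ after this ideal correction.

\begin{theorem}[Asymptotic linearity and efficiency from the observed data]\label{theo:main}
Assume \ref{ass:bound}--\ref{ass:cons}, and let every $\F_k$ be small. Then, for both $\psi^N$ and $\psi^R$,
\[
\hat\psi-\psi=\frac1n\sum_{i=1}^n\varphi(X_i)+\frac1J\sum_{r=1}^J\sum_{k=1}^KR_{k,r}+o_\P(n^{-1/2}),
\]
where in each rotation $R_k=\PP_k[(\hat\gamma_k-\alpha_k)e_k(V_k)]$ has the following properties.
\begin{enumerate}
\item[(a)] If $\|e_k\|_k=0$, then $R_k=0$ almost surely, however slowly $\hat\alpha_k$ converges.
\item[(b)] If $\F_k=\{0\}$, then $R_k=\mu_k[(\hat\alpha_k-\alpha_k)e_k]+o_\P(n^{-1/2})$.
\item[(c)] If $\fat(\F_l,t)=O(t^{-p})$ for some $p<2$ and all $l\le k$, then
\[
R_k=O_\P\Big\{\|e_k\|_k\Big(\frac{\log n}{\sqrt n}+\sum_{l\le k}\|\hat\alpha_l-\alpha_l\|_l\Big)\Big\}.
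\]
\end{enumerate}
If $\sum_kR_k=o_\P(n^{-1/2})$ in every rotation, then $\sqrt n(\hat\psi-\psi)\rightsquigarrow N(0,\sigma^2)$, with $\sigma^2$ the efficiency bound of Theorem~\ref{theo:eif}.
\end{theorem}

With all classes equal to $\{0\}$, part (b) gives the product-rate condition of LWRD, for the representers of Proposition~\ref{prop:ident}. Assumption \ref{ass:cons} is then ordinary consistency, which their theorem also needs implicitly, since an inconsistent pilot changes the influence function.

Our $\alpha_3$ for $\psi^R$ can be harder to estimate than theirs, because it involves a conditional density of the mediator. Part (a) removes this cost, and different parts of the theorem may be used at different stages. Using (a) at every stage gives the following result.

\begin{coro}[Efficiency from the regressions alone]\label{cor:reg}
Assume \ref{ass:bound}. For every $k$, suppose that $\nu_k\le L\mu_k$, that $\F_k$ is small and that $\theta_k\in\F_k$. Take $\hat\theta_k=0$ for $k\le K$, and take $\hat\alpha_k$ and $\hat\sigma$ from Proposition~\ref{prop:practical} below. Then
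\[
\hat\psi-\psi=\frac1n\sum_{i=1}^n\varphi(X_i)+o_\P(n^{-1/2}).
\]
If $\sigma>0$, the Wald interval with standard error $\hat\sigma/\sqrt n$ has asymptotically correct coverage.
\end{coro}

A bound by products of errors needs a polynomial rate for the representers whenever the regressions converge polynomially more slowly than $n^{-1/2}$. Corollary~\ref{cor:reg} asks only that the representers be bounded and measurable.

The next theorem shows that the rate is uniform and that the exponent two cannot be increased at any stage. For its second part, let $\mathcal G_1,\dots,\mathcal G_K$ be classes of functions of $w$ that meet our standing conditions, are bounded by one, and contain the constant one. Let $\mathcal P$ be the model in which
\begin{itemize}
\item $Z,M,Y\in\{\pm1\}$, and the distribution of $W$ is arbitrary;
\item the probabilities of $A$, $Z$ and $M$ given the preceding variables lie in $[1/4,3/4]$;
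\item for each value of its binary arguments, $\theta_k$ agrees for almost every $w$ with a member of $\mathcal G_k$.
\end{itemize}

\begin{theorem}[Uniform rate and sharpness]\label{theo:sharp}
(i) Let $\hat\theta_k=\hat\alpha_k=0$ for $k\le K$. For every $\P$ that satisfies \ref{ass:bound}, \ref{ass:overlap} and $\theta_k\in\F_k$ for all $k$,
\[
\E|\hat\psi-\psi|\le C\Big(n^{-1/2}+\sum_k\rho_k\Big),\qquad\rho_k=\int_0^\infty\min\Big\{1,\frac{\fat(\F_k,t)}{n}\Big\}^{3/4}\dd t,
\]
where $C$ depends only on $L$ and $J$. If $\fat(\F_k,t)=O(t^{-2})$, then $\rho_k=O(n^{-1/2})$.

(ii) Let $\psi$ be $\psi^N(0,1,0)$ or $\psi^R(0,0,1,0)$, both of which enter the recanting twin effects. The minimax mean absolute error over $\mathcal P$ is $O(n^{-1/2})$ if and only if $\fat(\mathcal G_k,t)=O(t^{-2})$ for every $k$.
\end{theorem}

The lower bound uses random-sign mixtures, as Robins et al.\ (2009) do for H\"older classes. Mou et al.\ (2022) use the fat-shattering dimension in a lower bound for a single linear functional.

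\subsection{Practical construction of the donors, pilots and standard errors}

Let $\check\theta_k$ be training-sample estimates with values in $[-L,L]$, which may differ from $\hat\theta_k$, and let $\check\theta_{K+1}(y)=y$. For unit $i$, use the rotation in which it serves stage $0$, and average
\begin{equation}\label{eq:varest}
\check\theta_1(V_0^+)+\sum_kD_k\hat\alpha_k(V_k)\{\check\theta_{k+1}(V_k^+)-\check\theta_k(V_k)\}
\end{equation}
over the $N$ donors. Let $\hat\sigma^2$ be the empirical variance of these $n$ averages.

\begin{proposition}[Verifying the assumptions]\label{prop:practical}
(i) Suppose that the representers of LWRD are at most $L_0$ for all values of $(a_1,\dots,a_K)$. For $\psi^R$, suppose also that, for some $c\ge1$,
\begin{equation}\label{eq:factor}
c^{-1}\P(\dd m\mid a_2,w)\le\tilde\Q(\dd m\mid w)\le c\,\P(\dd m\mid a_2,w),
\end{equation}
and for $\psi^N$ put $c=1$. Then $\alpha_k\le cL_0$ and $\nu_k\le cL_0\mu_k$ for all $k$.

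(ii) There are histogram estimators $\hat\alpha_k$ and $\check\theta_k$ such that $\|\hat\alpha_k-\alpha_k\|_k=o_\P(1)$ for every $\P$ satisfying \ref{ass:bound}, and $\|\check\theta_k-\theta_k\|_k=o_\P(1)$ if in addition $\nu_l\le L\mu_l$ for all $l$.

(iii) Under \ref{ass:bound}, any estimators that are consistent in these norms give $\hat\sigma^2=\sigma^2+o_\P(1)$.
\end{proposition}

The default donor satisfies \eqref{eq:factor} whenever $M$ has a density given $(A,W)$, relative to some fixed measure, that is bounded above and away from zero. This holds in the simulation design of LWRD. The density need not be continuous in $w$, and $W$ may have any dimension.

\section{Extension to non-binary treatments and multiple mediators}\label{sec:ext}

The proofs of the gradient formula, Theorem~\ref{theo:main}, Corollary~\ref{cor:reg} and Theorem~\ref{theo:sharp}(i) use Table~\ref{tab:chain} only through \eqref{eq:chain} and the identity $\psi=\E[\theta_1(V_0^+)]$ for every donor distribution. They therefore cover two further settings.

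For the sequential regressions that LWRD define for modified treatment policies (their \S5), take $D_k=1$, append $A$ to $V_k$, and append the treatment value $d(A,W)$ prescribed for stage $k$ to $V_{k-1}^+$.

Interventional effects with several mediators $M_1,\dots,M_q$ (Vansteelandt and Daniel, 2017) involve
\[
\E\int\E(Y\mid a_0,m_1,\dots,m_q,W)\prod_{l=1}^q\P(\dd m_l\mid a_l,W).
\]
For $k\le q$, take arm $a_k$, input $V_k=(\tilde M_1,\dots,\tilde M_{k-1},W)$ and output $V_k^+=(\tilde M_1,\dots,\tilde M_{k-1},M_k,W)$. Stage $q+1$ has arm $a_0$, input $(M_1,\dots,M_q,W)$ and output $Y$.

\section{Illustrative examples}\label{sec:ex}

The first example shows that the theorem of LWRD does not extend to their permutation. The mechanism is the matching bias described by Abadie and Imbens (2006). Let $W$ be uniform on the torus $[0,2\pi)^d$. Given $W$, let the coordinates $Z_1,\dots,Z_d$ be independent with densities proportional to $1+\frac12\cos(z_l-W_l)$ on $[0,2\pi)$. Let $A$ and $M$ be fair coins, independent of each other and of $(W,Z)$, and let $Y=\sum_l\cos(Z_l-W_l)$.

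\begin{proposition}[Failure of the permutation]\label{prop:perm}
Let $i\mapsto i'$ be any permutation without fixed points that is computed from $(A_i,W_i)_{i\le n}$. Let $\hat\psi^\pi$ be the estimator of LWRD with the true nuisance functions and with $Z^\pi$ of unit $i$ set to $Z$ of unit $i'$. If $d\ge5$, then $\sqrt n(\hat\psi^\pi-\psi^R)\to-\infty$ in probability.
\end{proposition}

Corollary~\ref{cor:reg} applies to this example for every $d$, with the default donor and classes of trigonometric polynomials.

The second example shows that something has to replace $Z^\pi$. Let $W$ be uniform on $[0,1]$, let $Z,M\in\{\pm1\}$ with $\E(Z\mid M,W)=M/2$, let $A$ be an independent fair coin, and let $Y=ZM$. Let $\mathcal P'$ contain the distribution $\P_0$ under which $M$ is a fair sign independent of $W$, and all distributions $\P_b$ under which $M=b(W)$ for a measurable $b$.

\begin{proposition}[The copy cannot be dropped for free]\label{prop:imposs}
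Throughout $\mathcal P'$, the representers of LWRD are at most $4$, and their vector of eight nuisance functions agrees almost surely with one of two known vectors. With $Z^\pi$ there is an unbiased estimator of $\psi^R$ with variance at most $1/n$. Without it, for every $n$ and every estimator $\tilde\psi$,
\[
\sup_{\P\in\mathcal P'}\P(|\tilde\psi-\psi^R|\ge1/4)\ge1/2.
\]
\end{proposition}

Here no fixed $\Gamma$ satisfies \eqref{eq:factor} throughout the model.

\section{Discussion}\label{sec:disc}

Efficient estimation of all six families of mediation effects needs neither an exact copy of the intermediate confounder nor a convergence rate for the representers. Overlap and a bound on the complexity of the sequential regressions are enough, and machine learning pilots can absorb the error of the regression classes.

The results have limits. Overlap of the borrowed mediators is an assumption that LWRD do not make, and it is demanding when $W$ nearly determines $M$. Proposition~\ref{prop:imposs} shows that it cannot simply be deleted, but not that it is the weakest possible. Coverage of the Wald interval is proved for each fixed distribution, and only the rate is shown to be uniform. For non-Donsker classes with fat-shattering dimension of exact order $t^{-2}$, we prove the $\sqrt n$ rate but not efficiency. Finally, the bounds $B_k$ are conservative, the stage with donors has $N^2$ weights, and we have not studied finite-sample performance.

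\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74.

Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021). A theory of PAC learnability of partial concept classes. \emph{FOCS}.

Arbour, D., Dimmery, D. and Sondhi, A. (2021). Permutation weighting. \emph{ICML}.

Benkeser, D. and Ran, J. (2021). Nonparametric inference for interventional effects with multiple mediators. \emph{J. Causal Inference} 9.

Chan, K. C. G., Imai, K., Yam, S. C. P. and Zhang, Z. (2016). Efficient nonparametric estimation of causal mediation effects. arXiv:1601.03501.

Chernozhukov, V., Newey, W., Singh, R. and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. Preprint.

D\'iaz, I. (2024). Non-agency interventions for causal mediation in the presence of intermediate confounding. \emph{J. R. Stat. Soc. B} 86.

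D\'iaz, I., Hejazi, N. S., Rudolph, K. E. and van der Laan, M. J. (2021). Nonparametric efficient causal mediation with intermediate confounders. \emph{Biometrika} 108.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

Kawato, K. (2025). Balancing weights for causal mediation analysis. arXiv:2512.09337.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}.

Liu, C. and Ghassami, A. (2024). Bias-targeted nonparametric balancing for stable causal mediation analysis. arXiv:2404.00735.

Liu, R., Williams, N. T., Rudolph, K. E. and D\'iaz, I. (2024). General targeted machine learning for modern causal mediation analysis. arXiv:2408.14620.

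Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. \emph{Invent. Math.} 152.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Odaka, T. and Sakamaki, K. (2026). Energy balancing weights for mediation analysis. arXiv:2608.15497.

Pearl, J. (2001). Direct and indirect effects. \emph{UAI}.

Qi, Z. and Zhang, Y. (2026). Quadruply robust methods for causal mediation analysis. arXiv:2601.22592.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology} 3.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.

Rudolph, K. E., Williams, N. T. and D\'iaz, I. (2024). Practical causal mediation analysis: extending nonparametric estimators to accommodate multiple mediators and multiple intermediate confounders. \emph{Biostatistics} 25.

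Rutgers, W. and Singh, R. (2026). Generated outcomes as generated regressors: equivalences in recursive causal estimation. arXiv:2606.29009.

Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. \emph{Ann. Statist.} 40.

Uehara, M., Imaizumi, M., Jiang, N., Kallus, N., Sun, W. and Xie, T. (2021). Finite sample analysis of minimax offline reinforcement learning: completeness, fast rates and first-order efficiency. arXiv:2102.02981.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal inequality under uniform entropy. \emph{Electron. J. Stat.} 5.

VanderWeele, T. J., Vansteelandt, S. and Robins, J. M. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. \emph{Epidemiology} 25.

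Vansteelandt, S. and Daniel, R. M. (2017). Interventional effects for mediation analysis with multiple mediators. \emph{Epidemiology} 28.

Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: estimating treatment effects over time with potential local projections. Preprint.

Vo, T.-T., Williams, N., Liu, R., Rudolph, K. E. and D\'iaz, I. (2024). Recanting twins: addressing intermediate confounding in mediation analysis. Preprint.

}

\appendix

\section{Auxiliary results}

Throughout, $C$ denotes a constant that depends only on $L$ and $J$. We work in one rotation. A function $f$ belonging to stage $k$ is evaluated at $V_{k-1}^+$ inside $\PP_{k-1}$ and at $V_k$ inside $\PP_k$.

We use a device of Hoeffding (1963). An average over all pairs $(X_i,U_j)$ is the mean over $l$ of the averages over the \emph{diagonals} $\{(X_i,U_{i+l}):i\le N\}$, with indices modulo $N$. Each diagonal is an i.i.d.\ sample. In particular, $\var(\PP_kg)\le\E g^2/N$ for every fixed $g$.

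The first lemma is due to Alon et al.\ (2021). We repeat their argument to obtain the form that we need. A family of partial labelings \emph{shatters} a set of coordinates if it realizes every $\{0,1\}$ pattern on that set.

\begin{lemma}\label{lm:partial}
Let $\mathcal B\subset\{0,1,*\}^m$ be nonempty and shatter no set of more than $d$ coordinates. There is $\bar{\mathcal B}\subset\{0,1\}^m$ with $\log|\bar{\mathcal B}|\le Cm\min(1,d/m)^{3/4}$ such that every $h\in\mathcal B$ agrees with some member of $\bar{\mathcal B}$ wherever $h\ne*$.
\end{lemma}

\begin{proof}
Assume $d\le m$. Let $S(\mathcal A)$ count the sets shattered by $\mathcal A$, and let $\mathcal A_{i,y}=\{h\in\mathcal A:h_i=y\}$. A set shattered by $\mathcal A_{i,0}$ or $\mathcal A_{i,1}$ omits $i$. If both shatter it, then $\mathcal A$ also shatters its union with $\{i\}$. Hence $S(\mathcal A)\ge S(\mathcal A_{i,0})+S(\mathcal A_{i,1})$.

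Given $h$, start from $\mathcal A=\mathcal B$ and scan $i=1,\dots,m$. Let $y$ maximize $S(\mathcal A_{i,y})$, taking $y=0$ in a tie. If $h_i\in\{y,*\}$, output $y$. Otherwise output $h_i$ and replace $\mathcal A$ by $\mathcal A_{i,h_i}$. Each replacement at least halves $S(\mathcal A)$, which stays positive because $h\in\mathcal A$. So there are at most $u=\lfloor\log_2S(\mathcal B)\rfloor\le m$ replacements, and their positions determine the output. Let $\bar{\mathcal B}$ be the set of outputs.

For $0\le j\le m$ we have $\log\sum_{l\le j}\binom ml\le j\log(em/j)\le Cm(j/m)^{7/8}$, with the middle expression zero at $j=0$. Using this with $j=d$ and then $j=u$ gives $\log|\bar{\mathcal B}|\le Cm(d/m)^{49/64}$, and $49/64>3/4$.
\end{proof}

For $s\ge0$ define the Huber function
\[
\Phi_s(x)=\max_{|y|\le1}(xy-sy^2/2).
\]
It is even, zero at zero, nondecreasing in $|x|$, and $1$-Lipschitz in each of $x$ and $s$. Also $\Phi_0(x)=|x|$, and $\Phi_s(x)=x^2/(2s)$ if $|x|\le s$ and $s>0$.

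Fix $k$. Consider the four empirical measures $\hat\lambda$ given by $\hat\lambda g=\PP_{k-1}[\omega g]$ with $\omega\in\{D_{k-1},D_{k-1}\alpha_{k-1}/L\}$, and by $\hat\lambda g=\PP_k[\omega g]$ with $\omega\in\{D_k,D_k\alpha_k/L\}$. In each case $0\le\omega\le1$; let $\lambda g=\E\hat\lambda g$. For $\eta\in(0,1]$, let $\Xi_k(\eta)$ be the smallest $\Xi\ge0$ such that, in all four cases and for all $f\in\F_k$ and $s\ge0$,
\begin{equation}\label{eq:xi}
\lambda\Phi_s\Big(\frac{f_+}{1+\eta}\Big)\le(1+\eta)\hat\lambda\Phi_s(f_+)+\Xi,\qquad
\hat\lambda\Phi_s\Big(\frac{f_+}{1+\eta}\Big)\le(1+\eta)\lambda\Phi_s(f_+)+\Xi.
\end{equation}

\begin{lemma}\label{lm:xi}
Assume \ref{ass:bound}.
\begin{enumerate}
\item[(i)] $\E\Xi_k(\eta)\le C\rho_k/\eta^2$.
\item[(ii)] If $\F_k$ is small, then $\sqrt n\,\E\Xi_k(\eta)\to0$ for each fixed $\eta$.
\item[(iii)] If $\fat(\F_k,t)=O(t^{-p})$ with $p<2$, then $\sqrt n\,\E\Xi_k(n^{-1/2}\log n)=o(\tau_n)$.
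\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat one of the four cases. Since \eqref{eq:xi} can be averaged over diagonals, we may assume that $\hat\lambda g=N^{-1}\sum_i\omega_ig(v_i)$ for i.i.d.\ pairs $(\omega_i,v_i)$. By bounded convergence, we may restrict $f$ to a countable subclass that contains zero.

(i) For $t>0$ let
\[
S_t=\sup_f\big[\lambda\{f\ge(1+\eta)t\}-(1+\eta)\hat\lambda\{f>t\}\big]\ge0,
\]
and let $S_t'$ be the same with $\lambda$ and $\hat\lambda$ exchanged. Introduce an independent sample $(\omega_i',v_i')$. By Jensen's inequality, both $\E S_t$ and $\E S_t'$ are at most
\begin{equation}\label{eq:ghost}
\frac1N\E\sup_f\sum_i\big[\omega_i'\one\{f(v_i')\ge(1+\eta)t\}-(1+\eta)\omega_i\one\{f(v_i)>t\}\big].
\end{equation}
We bound this by an offset symmetrization, as in Liang et al.\ (2015). Swapping the two members of each pair at random leaves \eqref{eq:ghost} unchanged. Condition on the $2N$ points. Each $f$ labels a point $1$ if $f\ge(1+\eta)t$, $0$ if $f\le t$, and $*$ otherwise. These labelings shatter at most $\fat(\F_k,\eta t/2)$ points. Replacing both indicators by the completion from Lemma~\ref{lm:partial} can only increase the sum.

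For a fixed completion, the terms are independent and have the form
\[
\pm(1+\eta/2)(x_i'-x_i)-(\eta/2)(x_i+x_i'),
\]
with a fair sign and $x_i,x_i'\in[0,1]$. Since $\cosh x\le e^{x^2/2}$ and $(x_i'-x_i)^2\le x_i+x_i'$, each term has moment generating function at most one at $4\eta/9$. The expected maximum of the sum is thus at most $9\log|\bar{\mathcal B}|/(4\eta)$. Therefore
\[
\E(S_t+S_t')\le C\eta^{-1}\min\{1,\fat(\F_k,\eta t/2)/n\}^{3/4}.
\]
For $x\ge0$ we have $\Phi_s(x)=\int_0^\infty\Phi_s'(t)\one(x>t)\,\dd t$ with $0\le\Phi_s'\le1$, and the same holds with $\one(x\ge t)$. So \eqref{eq:xi} holds with $\Xi=\int_0^\infty(S_t+S_t')\,\dd t$. Integrating gives (i).

(ii) A change of variables gives
\begin{equation}\label{eq:rho}
\sqrt n\rho_k=\int_0^\infty\min\{1,\fat(\F_k,u/\sqrt n)/n\}^{3/4}\,\dd u.
\end{equation}
The dimension is nonincreasing in $t$ and vanishes for $t>L$. If it is $O(t^{-2})$, the integrand is therefore bounded by a multiple of $\min(1,u^{-3/2})$. If it is $o(t^{-2})$, the integral tends to zero by dominated convergence, and (i) applies.

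Now consider the Donsker case. For $s>L$, the Huber terms in \eqref{eq:xi} are $L/s$ times their values at $s=L$, so only $s\le L$ matters. Let $\mathcal H=\{\omega\Phi_s(f_+):f\in\F_k,\ 0\le s\le L\}$, and let $\G_N$ be the empirical process. Then \eqref{eq:xi} holds with
\[
\Xi=\sup_{h\in\mathcal H}\{2N^{-1/2}|\G_Nh|-\eta\E h\}.
\]
Split according to whether $\E h\le\delta$, and use $\E h^2\le L\E h$ and $(2x-a)_+\le x^2/a$. For every $\delta>0$ this gives
\begin{equation}\label{eq:split}
\sqrt N\,\E\Xi\le2\E\sup_{\E h^2\le L\delta}|\G_Nh|+\frac{\E\sup_h|\G_Nh|^2}{\sqrt N\eta\delta}.
\end{equation}
The class $\mathcal H$ contains zero and is a Lipschitz transformation of uniformly bounded Donsker classes, so it is Donsker. Hence $\E\sup_h|\G_Nh|$ is bounded in $N$, and the first term of \eqref{eq:split} vanishes as $N\to\infty$ and then $\delta\to0$ (van der Vaart and Wellner, 1996, Theorem 2.10.6, Lemma 2.3.11 and Corollary 2.3.12). By the Efron--Stein inequality, $\var(\sup_h|\G_Nh|)\le L^2$, so the numerator of the second term is bounded. This proves (ii).

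(iii) For a class bounded by one and $0<t<1$, the $L_2$ covering number at radius $t$ under any probability measure is at most $(2/t)^{c_1\fat(\F,c_2t)}$, with absolute constants $c_1,c_2$ (Mendelson and Vershynin, 2003). So $\mathcal H$ has uniform entropy $O(t^{-q})$ for some $q\in(0,2)$. For a bounded class with this entropy, the local maximal inequality of van der Vaart and Wellner (2011, Theorem 2.1) gives
\[
\E\sup_{\E h^2\le x^2}|\G_Nh|=O(x^{1-q/2}+x^{-q}N^{-1/2}).
\]
With $\eta=n^{-1/2}\log n$ and $\delta=(\log n)^{-1/2}$, both terms of \eqref{eq:split} are bounded by a negative power of $\log n$, which is $o(\tau_n)$.
\end{proof}

\begin{lemma}[Transfer of weights]\label{lm:transfer}
Assume \ref{ass:bound} and \ref{ass:overlap}. Let $\eta\in(0,1]$ and $\Xi=\Xi_k(\eta)$.
\begin{enumerate}
\item[(i)] For every weight vector $u$ of stage $k-1$ there is a weight vector $v$ of stage $k$ with $\|v\|_\infty\le16L\|u\|_\infty$, $\|v\|_n\le16L\|u\|_n$ and
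\[
\sup_{f\in\F_k}|\PP_{k-1}[uf]-\PP_k[vf]|\le C\|u\|_\infty\Xi.
\]
\item[(ii)] There is a weight vector $v'$ of stage $k$ with $\|v'\|_\infty\le15L\eta$ and
\[
\sup_{f\in\F_k}|\PP_{k-1}[\alpha_{k-1}f]-\PP_k[(\alpha_k+v')f]|\le C\Xi.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The inequalities \eqref{eq:xi} remain true with $1+\eta$ replaced by $2$. Add them for $f$ and $-f$, and note that $f/2\in\F_k$. Integrating \ref{ass:overlap} over $t$ gives $\nu_k\Phi_s(f/2)\le L\mu_k\Phi_s(f/2)$. Thus, for all $f\in\F_k$ and $s\ge0$,
\begin{equation}\label{eq:dominate}
\begin{aligned}
\PP_{k-1}[D_{k-1}\Phi_s(f/4)]&\le2\nu_k\Phi_s(f/2)+2\Xi\le2L\mu_k\Phi_s(f/2)+2\Xi\\
&\le4L\,\PP_k[D_k\Phi_s(f)]+6L\Xi.
\end{aligned}
\end{equation}
The case $u=0$ is trivial, so rescale to $\|u\|_\infty=1$. Take any $\kappa>6L\Xi$ and set $s=2\kappa/\|u\|_n^2$. By the definition of $\Phi_s$, we have $uf/4\le D_{k-1}\Phi_s(f/4)+su^2/2$. With \eqref{eq:dominate}, this gives
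\[
\tfrac14\PP_{k-1}[uf]\le2\kappa+4L\max_{\|y\|_\infty\le1}\PP_k[yf-sy^2/2],
\]
where $y$ ranges over weight vectors of stage $k$. Equivalently,
\[
\sup_{f\in\F_k}\ \min_{\|y\|_\infty\le1}\Big\{\tfrac14\big(\PP_{k-1}[uf]-\PP_k[16Lyf]\big)+2Ls\|y\|_n^2\Big\}\le2\kappa.
\]
The expression in braces is continuous and convex in $y$, which ranges over a compact convex set. It is affine in the finitely many values of $f$, which range over a convex set. By the minimax theorem (Sion, 1958), a single $y$ satisfies
\[
\tfrac14\sup_{f\in\F_k}\big(\PP_{k-1}[uf]-\PP_k[16Lyf]\big)+2Ls\|y\|_n^2\le2\kappa.
\]
Since $\F_k$ is symmetric, the supremum equals that of the absolute value. Both terms are then nonnegative, so the supremum is at most $8\kappa$ and $\|y\|_n^2\le\|u\|_n^2/(2L)$. Put $v=16Ly$, and let $\kappa\downarrow6L\Xi$ along a sequence on which $y$ converges.

(ii) Let $x'=\PP_{k-1}[\alpha_{k-1}f_+]$ and $x=\PP_k[\alpha_kf_+]$. They have the same mean by \eqref{eq:riesz}. Using \eqref{eq:xi} twice with $s=0$ gives $x'\le(1+\eta)^4x+C\Xi$, and likewise $x\le(1+\eta)^4x'+C\Xi$. Hence $|x'-x|\le15\eta x+C\Xi$. Adding the same bound for $-f$, and using $\alpha_k\le L$,
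\[
\PP_{k-1}[\alpha_{k-1}f]-\PP_k[\alpha_kf]\le15L\eta\,\PP_k[D_k|f|]+C\Xi=\max_{\|v'\|_\infty\le15L\eta}\PP_k[v'f]+C\Xi.
\]
The minimax theorem again provides one $v'$ that works for all $f$.
\end{proof}

\begin{lemma}\label{lm:weights}
Assume \ref{ass:bound} and \ref{ass:overlap}, and let $\Delta_k=\hat\gamma_k-\alpha_k$. For every $\eta\in(0,1]$ and $k\ge1$,
\begin{align*}
\|\Delta_k\|_n+\big(\sqrt nI_k(\hat\gamma_k)-\tau_n\big)_+\le{}&2\|\hat\alpha_k-\alpha_k\|_n+16L\|\Delta_{k-1}\|_n\\
&+15L\eta+\big(C\sqrt n\,\Xi_k(\eta)-\tau_n\big)_+.
\end{align*}
\end{lemma}

\begin{proof}
We have $\Delta_0=0$ and $\|\Delta_{k-1}\|_\infty\le2B_{k-1}$. Apply Lemma~\ref{lm:transfer} with $u=\Delta_{k-1}$, and put $\gamma^\circ=\alpha_k+v+v'$. Then
\[
\|\gamma^\circ\|_\infty\le16L+32LB_{k-1}\le B_k,\qquad I_k(\gamma^\circ)\le C\Xi_k(\eta),
\]
and $\|\gamma^\circ-\alpha_k\|_n\le16L\|\Delta_{k-1}\|_n+15L\eta$. The objective of \eqref{eq:program} at $\hat\gamma_k$ is at most its value at $\gamma^\circ$. The claim follows from two applications of the triangle inequality.
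\end{proof}

\section{Proofs of Proposition \ref{prop:ident} and Theorem \ref{theo:eif}}

\emph{Proposition \ref{prop:ident}.} For $\psi^R$ we have $\theta_3(m,w)=\int\theta(a_1,z,m,w)\P(\dd z\mid a_2,w)$ and $\theta_1(w)=\int\theta_3(m,w)\Q(\dd m\mid w)$. So $\E\theta_1(W)=\psi^R$, and the case of $\psi^N$ is the same.

By \eqref{eq:chain} and \eqref{eq:riesz}, $\mu_k[\alpha_kf]=\mu_{k-1}[\alpha_{k-1}\T_{k-1}f]$ for $k\ge2$. For $\psi^R$, the four measures $\alpha_k\,\dd\mu_k$ are therefore $\P(\dd w)$ multiplied by
\begin{equation}\label{eq:forward}
1,\qquad\P(\dd z\mid a_4,w),\qquad\Q(\dd m\mid w),\qquad\P(\dd z\mid a_2,w)\Q(\dd m\mid w).
\end{equation}
For $\psi^N$ the factors are $1$, $\P(\dd z\mid a_3,w)$ and $\P(\dd m\mid a_2,z,w)\P(\dd z\mid a_3,w)$. Taking densities with respect to $\mu_k$ gives the stated representers. The only measure $\mu_k$ that involves the donor is $\mu_3=\P(a_2\mid w)\tilde\Q(\dd m\mid w)\P(\dd w)$ for $\psi^R$. \qed

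\medskip\noindent
\emph{Theorem \ref{theo:eif}.} Let $\dd\P_\epsilon=(1+\epsilon g)\dd\P$, where $g(X)$ is bounded and has mean zero. Since $\psi$ does not depend on the distribution of $U$, we keep that distribution fixed. By induction on \eqref{eq:riesz}, the representers under $\P_\epsilon$ satisfy $\alpha_{k,\epsilon}=\alpha_k\{1+O(\epsilon)\}$ uniformly. Consider
\[
S_\epsilon=\theta_1(V_0^+)+\sum_kD_k\alpha_{k,\epsilon}(V_k)\{\theta_{k+1}(V_k^+)-\theta_k(V_k)\}.
\]
Under $\P$ its mean is $\psi(\P)$, by \eqref{eq:chain}. Under $\P_\epsilon$ its mean telescopes to $\E_\epsilon[D_K\alpha_{K,\epsilon}(V_K)Y]$, by \eqref{eq:riesz}. This value does not depend on $\theta_1,\dots,\theta_K$. Substituting the regressions of $\P_\epsilon$ shows that it equals $\psi(\P_\epsilon)$. Therefore
\[
\psi(\P_\epsilon)-\psi(\P)=\epsilon\E[gS_\epsilon]=\epsilon\E[g\varphi]+O(\epsilon^2).
\]
Such $g$ are dense among the mean-zero functions in $L_2(\P)$, so $\varphi$ is the canonical gradient.

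For $\psi^R$, the terms $\varphi_1$ and $\varphi_3$ are functions of $(W,A,Z)$ centered given $(W,A)$. The term $\varphi_2$ is centered given $(W,A,Z)$, the term $\varphi_4$ given $(W,A,Z,M)$, and $\varphi_3^\pi$ given $X$. So $\E(\varphi_1\varphi_3)$ is the only cross term that can be nonzero, and
\[
\sigma_\pi^2-\sigma^2=\E(\varphi_3^\pi)^2-\E\varphi_3^2-2\E(\varphi_1\varphi_3).
\]
Finally, $\E(\varphi_3^\pi\mid A,Z^\pi,W)$ is $\varphi_3$ with $Z^\pi$ in place of $Z$, so it has the same distribution as $\varphi_3$. This gives \eqref{eq:compare}. \qed

\section{Proofs of Theorem \ref{theo:main} and Corollary \ref{cor:reg}}

\emph{Step 1: the weights.} By Lemma~\ref{lm:xi}(ii), there is a sequence $\eta_n\to0$ with $\sqrt n\,\E\Xi_k(\eta_n)\to0$ for all $k$. Markov's inequality, conditional on the training sample, gives $\|\hat\alpha_k-\alpha_k\|_n=O_\P(\|\hat\alpha_k-\alpha_k\|_k)$. Lemma~\ref{lm:weights} and induction on $k$ then yield
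\begin{equation}\label{eq:step1}
\|\Delta_k\|_n=o_\P(1),\qquad I_k(\hat\gamma_k)=o_\P(n^{-1/2}).
\end{equation}

\emph{Step 2: the decomposition.} The function $\hat\theta_k$ enters \eqref{eq:est} only through $\PP_{k-1}[\hat\gamma_{k-1}\hat\theta_k]-\PP_k[\hat\gamma_k\hat\theta_k]$. Replacing each $\hat\theta_k$ by $\theta_k^*$ therefore gives a quantity $\psi_r^*$ with
\begin{equation}\label{eq:swap}
|\hat\psi_r-\psi_r^*|\le\sum_kI_k(\hat\gamma_k).
\end{equation}
Let $h_k=\theta_k^*-\theta_k$ and $\xi_k=\theta_{k+1}^*(V_k^+)-\T_k\theta_{k+1}^*(V_k)$, and put $G_k=\PP_{k-1}[\alpha_{k-1}h_k]-\PP_k[\alpha_kh_k]$. Writing $\hat\gamma_k=\alpha_k+\Delta_k$ gives the identity
\begin{equation}\label{eq:decomp}
\psi_r^*=\PP_0\theta_1+\sum_k\PP_k\phi_k+\sum_k\big\{G_k+\PP_k[\Delta_k\xi_k]+R_k\big\}.
\end{equation}

\emph{Step 3: the two centered terms.} Given the training sample, $G_k$ has mean zero by \eqref{eq:riesz}. Also by \eqref{eq:riesz}, every bounded $h$ satisfies
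\begin{equation}\label{eq:moment}
\E[D_{k-1}\alpha_{k-1}^2h^2(V_{k-1}^+)]\le L\mu_k[\alpha_kh^2]\le L^2\|h\|_k^2.
\end{equation}
So $G_k$ has conditional variance at most $4L^2\|h_k\|_k^2/N$, and $G_k=o_\P(n^{-1/2})$ by \ref{ass:cons}.

Next condition on the training sample, the donors, the folds of stages $0,\dots,k-1$, and the values of $H_k$ in the fold of stage $k$. These variables determine $\Delta_k$. The units of stage $k$ remain independent. By \eqref{eq:chain}, on every record with $D_k=1$ the variable $\xi_k$ has conditional mean zero, and its conditional variance is at most $4L^2$. Applying Jensen's inequality to the average over donors within each unit, the conditional second moment of $\PP_k[\Delta_k\xi_k]$ is at most
\begin{equation}\label{eq:noise}
4L^2\|\Delta_k\|_n^2/N.
\end{equation}
By \eqref{eq:step1}, this term is also $o_\P(n^{-1/2})$.

\emph{Step 4: the linear term.} The function $\phi_k-\varphi_k$ has mean zero given $X$ by definition, and mean zero given $U$ by \eqref{eq:chain}. Its values at distinct pairs are thus uncorrelated, and
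\begin{equation}\label{eq:degenerate}
\E\{\PP_k(\phi_k-\varphi_k)\}^2\le C/N^2.
\end{equation}
Over the $J$ rotations, each fold serves each stage exactly once. The average of $\PP_0\theta_1+\sum_k\PP_k\varphi_k$ over rotations is therefore $\psi+n^{-1}\sum_i\varphi(X_i)$. With \eqref{eq:step1}--\eqref{eq:decomp}, this proves the expansion. The limit distribution follows from the central limit theorem.

\emph{Step 5: the remainders.} Part (a) is immediate. In (b), $\Delta_k=\hat\alpha_k-\alpha_k$ and $|e_k|\le4L$. Given the training sample, $R_k$ thus has mean $\mu_k[(\hat\alpha_k-\alpha_k)e_k]$ and variance at most $16L^2\|\hat\alpha_k-\alpha_k\|_k^2/N=o_\P(1/n)$.

For (c), use Lemma~\ref{lm:weights} with $\eta=n^{-1/2}\log n$ at stages $1,\dots,k$. By Lemma~\ref{lm:xi}(iii), its last term is zero with probability tending to one. Hence
\[
\|\Delta_k\|_n=O_\P\Big(n^{-1/2}\log n+\sum_{l\le k}\|\hat\alpha_l-\alpha_l\|_l\Big).
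\]
Now apply the Cauchy--Schwarz inequality and $\PP_k[D_ke_k^2]=O_\P(\|e_k\|_k^2)$. \qed

\medskip\noindent
\emph{Corollary \ref{cor:reg}.} Choose $f_k\in\F_k$ equal to $\theta_k$ almost everywhere for $\mu_k+\nu_k$. Then $\|h_k\|_k=\|e_k\|_k=0$ for all $k$. Apply Theorem~\ref{theo:main}(a) and Proposition~\ref{prop:practical}(ii)--(iii). \qed

\section{Proof of Theorem \ref{theo:sharp}}

(i) With $f_k=\theta_k$, the terms $G_k$ and $R_k$ in \eqref{eq:decomp} vanish. Since $\|\Delta_k\|_n\le2B_k$, bounds \eqref{eq:noise} and \eqref{eq:degenerate} give $\E|\psi_r^*-\psi|\le Cn^{-1/2}$. Lemma~\ref{lm:weights} with $\eta=1$ and Lemma~\ref{lm:xi}(i) give $\E I_k(\hat\gamma_k)\le C(n^{-1/2}+\rho_k)$. Now use \eqref{eq:swap}. The last claim follows from \eqref{eq:rho}.

(ii) \emph{Sufficiency.} Let $\tilde M$ be a fair sign, and let $\F_k$ contain the functions that belong to $\mathcal G_k$ for each value of their binary arguments. By the pigeonhole principle, $\fat(\F_k,t)\le4\fat(\mathcal G_k,t)$. Every value of $(A,Z,M)$ has probability at least $1/64$ given $W$, so \ref{ass:bound} and \ref{ass:overlap} hold with $L=64$. Apply (i).

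\emph{Necessity.} Fix $k$ and $t\in(0,1/3]$, and suppose that $\fat(\mathcal G_k,2t)\ge q$ for an integer $q\ge18n^2t^2$. We show that the minimax risk is at least $t/128$.

Let $w_1,\dots,w_q$ be shattered, with function $g_b$ for the sign pattern $b$. Then $(g_b-g_{-b})/2\in\mathcal G_k$ has sign $b_l$ and absolute value at least $2t$ at $w_l$. The convex hull of these $2^q$ vectors has support function at least $2t\|\cdot\|_1$. So $\mathcal G_k$ realizes every vector in $[-2t,2t]^q$ on these points.

Let $W$ be uniform on the $q$ points, and attach independent fair signs $b=b(w)$ to them, with average $\bar b$. For $\psi^R(0,0,1,0)$, define $\P_{t,b}$ by row $k$ below. Each of $A,Z,M,Y$ is fair given the preceding variables, except as specified. The first conditioning argument is the value of $A$.

\begin{center}\small
\begin{tabular}{cll}
\toprule
$k$&specification&regressions\\
\midrule
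1&$\P(A=0\mid w)=\frac12+\frac b4$,\quad $\E(Z\mid0,w)=t(b-\frac12)$,&$\theta_4=\theta_3=\frac m2$,\quad $\theta_2=\frac z4$,\\
&$\E(M\mid1,z,w)=\frac z2$,\quad $\E(Y\mid0,z,m,w)=\frac m2$&$\theta_1=\frac t4(b-\frac12)$\\[5pt]
2&$\E(Z\mid1,w)=\frac b2$,\quad $\E(M\mid1,z,w)=t(bz-\frac12)$,&$\theta_4=\theta_3=\frac m2$,\quad $\theta_2=\frac t2(bz-\frac12)$,\\
&$\E(Y\mid0,z,m,w)=\frac m2$&$\theta_1=-\frac t4$\\[5pt]
3&$\E(Z\mid0,w)=tb$,\quad $\E(M\mid1,z,w)=\frac b2$,&$\theta_4=\frac{zm}2$,\quad $\theta_3=\frac t2bm$,\\
&$\E(Y\mid0,z,m,w)=\frac{zm}2$&$\theta_2=\theta_1=\frac t4$\\[5pt]
4&$\E(M\mid0,z,w)=\frac{bz}2$,&$\theta_4=t(bzm-\frac12)$,\\
&$\E(Y\mid0,z,m,w)=t(bzm-\frac12)$&$\theta_3=\theta_2=\theta_1=-\frac t2$\\
\bottomrule
\end{tabular}
\end{center}

For $\psi^N(0,1,0)$, use rows 1, 2 and 4 for stages 1, 2 and 3. Its regressions are the listed $\theta_1$, $\theta_2$ and $\theta_4$.

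In each row, only the regression of the stage under study depends on $w$. For fixed binary arguments it has the form $c_1b(w)+c_2$ with $|c_1|\le t$ and $|c_2|\le1/2$. This is the average of $2c_1b(w)$ and $2c_2$, both of which are realized in $\mathcal G_k$. So $\P_{t,b}$ and $\P_{0,b}$ belong to $\mathcal P$. Under $\P_{0,b}$ we have $\psi=0$. Under $\P_{t,b}$ we have $|\psi|\ge t/8$ whenever $\bar b\le0$, an event of probability at least $1/2$.

For a sign $x$ we have $(1+x/2)(x-1/2)=3x/4$. In every row, therefore, the likelihood of one observation given $W=w$ differs from its value at $t=0$ by $tb(w)$ times a function that does not involve $b$. This difference averages to zero over $b(w)$. Moreover, passing from $0$ to $t$ changes the conditional mean of one fair sign by at most $3t/2$. So the Kullback--Leibler divergence per observation, given $w$ and $b$, is at most $9t^2/4$.

Let $\bar\P_t$ and $\bar\P_0$ be the distributions of the sample after mixing over $b$. Condition on $W_1,\dots,W_n$, which have the same distribution under both. Groups of units with different values of $W$ are independent. A group of size one has the same distribution under both mixtures. By convexity, a group of size $j\ge2$ contributes at most $9jt^2/4$ to the divergence. The expected number of units in such groups is at most $n^2/q$. The total divergence is thus at most $9t^2n^2/(4q)\le1/8$, and by Pinsker's inequality the total variation distance is at most $1/4$. For any estimator $\tilde\psi$, averaging over $b$,
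\[
\bar\P_0(|\tilde\psi|\ge t/16)+\bar\P_t(|\tilde\psi-\psi|\ge t/16)\ge\bar\P_0(|\tilde\psi|\ge t/16)+\bar\P_t(|\tilde\psi|<t/16)-\tfrac12\ge\tfrac14.
\]
So the minimax risk is at least $t/128$.

Now suppose that the minimax risk is at most $C_0n^{-1/2}$ for large $n$, and put $t_n=129C_0n^{-1/2}$. The bound just proved forces $\fat(\mathcal G_k,2t_n)<18n^2t_n^2=O(t_n^{-2})$ for large $n$. By monotonicity, $\fat(\mathcal G_k,t)=O(t^{-2})$. \qed

\section{Proof of Proposition \ref{prop:practical}}

(i) By Proposition~\ref{prop:ident} and \eqref{eq:factor}, our $\alpha_3$ for $\psi^R$ is at most $c$ times that of LWRD, and the other representers equal theirs. Treatment probabilities are at most one, so \eqref{eq:forward} and its analogue for $\psi^N$ give $\dd\nu_k\le\alpha_k\,\dd\mu_k$ for $k=1,2$. They give the same inequality for $k=3$, with $\alpha_3$ computed at $(a_1,a_2,a_2)$ for $\psi^N$ or at $(a_1,a_2,a_3,a_3)$ for $\psi^R$. Finally, \eqref{eq:factor} gives $\dd\nu_4\le c\,\alpha_4\,\dd\mu_4$, with $\alpha_4$ computed at $(a_1,a_2,a_2,a_2)$. These changes of treatment values do not alter $\mu_3$ or $\mu_4$.

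(ii) Each target is a density $g=\dd\lambda/\dd\mu_k$ with $|g|\le L$. For $\alpha_k$, the measure $\lambda(E)$ is the mean of $D_{k-1}\alpha_{k-1}\one(V_{k-1}^+\in E)$. For $\theta_k$, it is the mean of $D_k\theta_{k+1}(V_k^+)\one(V_k\in E)$.

Take nested finite partitions that generate the $\sigma$-field, the $n$th having at most $\sqrt n$ cells. Split the training sample into $K$ equal parts, one per stage, and form disjoint unit--donor pairs within each part. Estimate $\mu_k(E)$ and $\lambda(E)$ by averages $\hat\mu(E)$ and $\hat\lambda(E)$ over part $k$. In $\hat\lambda$, substitute $\hat\alpha_{k-1}$, proceeding forward from $\hat\alpha_0=1$, or $\check\theta_{k+1}$, proceeding backward. On a cell $E$, let $\hat g$ be $\hat\lambda(E)/\hat\mu(E)$ truncated to $[-L,L]$, and let $\bar g=\lambda(E)/\mu_k(E)$. Ratios with zero denominator are set to zero. Since $\hat\mu(E)|\hat g-\bar g|\le|\hat\lambda(E)-\bar g\hat\mu(E)|$,
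\[
\mu_k|\hat g-\bar g|\le\sum_E\big\{3L|\hat\mu(E)-\mu_k(E)|+|\hat\lambda(E)-\lambda(E)|\big\}.
\]
Condition on the other parts. By the Cauchy--Schwarz inequality, sampling error contributes $O(n^{-1/4})$ to the mean of this sum. The substitution contributes at most $\mu_{k-1}|\hat\alpha_{k-1}-\alpha_{k-1}|$ or $L\mu_{k+1}|\check\theta_{k+1}-\theta_{k+1}|$, and nothing at the first step. By martingale convergence, $\mu_k|\bar g-g|\to0$. Induction gives consistency in $L_1(\mu_k)$, and boundedness gives it in $L_2(\mu_k)$.

(iii) Given the training sample, \ref{ass:bound} and \eqref{eq:moment} show that \eqref{eq:varest} differs from $\theta_1(V_0^+)+\sum_k\phi_k$ by at most
\[
C\sum_k\big(\|\hat\alpha_k-\alpha_k\|_k^2+\|\check\theta_k-\theta_k\|_k^2\big)
\]
in mean square. By Jensen's inequality, the same holds after averaging over donors. The donor average of $\theta_1(V_0^+)+\sum_k\phi_k$ differs from $\psi+\varphi(X_i)$ by at most $C/N$ in mean square. The $n$ averages therefore differ from $\psi+\varphi(X_i)$ by $o_\P(1)$ in empirical mean square. The law of large numbers completes the proof. \qed

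\section{Proofs of Propositions \ref{prop:perm} and \ref{prop:imposs}}

\emph{Proposition \ref{prop:perm}.} Here $\theta_4=\sum_l\cos(z_l-w_l)$ and $\theta_3=\theta_2=\theta_1=\psi^R=d/4$. Each representer equals $2$ on its arm. Hence
\[
\hat\psi^\pi-\psi^R=\frac2n\sum_{i:A_i=a_2}\sum_{l=1}^d\{\cos(Z_{i'l}-W_{il})-\tfrac14\}.
\]
Given all $(A_i,W_i)$, the terms are independent and bounded, so this equals its conditional mean plus $O_\P(n^{-1/2})$. The conditional mean is
\[
-\frac1{2n}\sum_{i:A_i=a_2}\sum_l\{1-\cos(W_{i'l}-W_{il})\}\le-\frac1{\pi^2n}\sum_{i:A_i=a_2}\operatorname{dist}(W_i,W_{i'})^2,
\]
where $\operatorname{dist}$ is the distance on the torus. A given unit has another unit within distance $n^{-2/9}$ with probability $O(n^{1-2d/9})$, which tends to zero for $d\ge5$. So all but $o_\P(n)$ of the distances exceed $n^{-2/9}$. With probability tending to one, the conditional mean is then below $-n^{-4/9}/(4\pi^2)$. The claim follows because $4/9<1/2$. \qed

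\medskip\noindent
\emph{Proposition \ref{prop:imposs}.} We have $\psi^R(\P_0)=0$ and $\psi^R(\P_b)=1/2$. In both cases $\theta_4=zm$, and $\theta_3(M,W)=\theta_2(Z,W)=\theta_1(W)=\psi^R$ almost surely. On their arms, the first three representers of LWRD equal $2$. The fourth equals $2/(1+zm/2)$ under $\P_0$ and $2$ under $\P_b$. The average of $Z_i^\pi M_i$ is unbiased and has variance at most $1/n$.

Now let $b$ take independent fair signs on $q$ intervals of equal length. If the $W_i$ fall in distinct intervals, the sample has the same conditional distribution under the mixture of the $\P_b$ as under $\P_0$. The total variation distance is thus at most $n^2/q$. For any estimator, the probabilities of an error of at least $1/4$ under $\P_0$ and under the mixture therefore sum to at least $1-n^2/q$. Let $q\to\infty$. \qed

\end{document}
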